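# Optimal One-Round Federated Computation of ROC and PR Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems evaluate classifiers by summing noisy score histograms in one round of secure aggregation. Other protocols could send arbitrary nonlinear encodings of the scores, and it has been unclear whether they can be more accurate. We determine the optimal error over all one-round protocols that stay private when a constant fraction of the clients drop out. For $L$-bit scores and $(\varepsilon,\delta)$-differential privacy, let $\Lambda=\varepsilon^{-1}L\sqrt{\min\{L,\ln(1/\delta)\}}$. With $n^+$ positive and $n^-$ negative examples, the optimal Area Error of the ROC curve is $\Theta(\Lambda/n^++\Lambda/n^-)$. For the PR curve with balanced classes it is $\Theta(\Lambda\log(\varepsilon n)/n)$. The upper bounds need no smoothness assumption. The lower bounds allow unlimited communication and need only $\mathrm{poly}(L)/\varepsilon$ clients. They rest on a structure theorem: every accurate dropout-tolerant protocol can be post-processed into the true answer plus noise that is almost independent of the data. We also characterize the optimal one-round error of every workload of linear queries, up to a constant factor under concentrated differential privacy.

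## 1 Introduction

Much of federated analytics follows one pattern. Each client encodes its data and adds a share of noise, secure aggregation reveals the sum, and the server decodes it. Clients may go offline or collude with the server, so the sum over the remaining clients must be private too.

Classifier evaluation is a central use of this pattern. Xu and Cormode [1] reconstruct Receiver Operating Characteristic (ROC) and Precision-Recall (PR) curves from noisy hierarchical histograms. For a histogram of height $L$, the privacy term in their error is of order $L^{3/2}/(\varepsilon n)$. Their analysis assumes Lipschitz score distributions, and they ask whether a weaker assumption is enough. Behind this lies a more basic question: how accurate can any protocol of this kind be?

There are good reasons to expect something better than histograms. The curves depend only on the order of the scores, so their precision seems irrelevant. For balanced classes, a trusted curator releases the area under the ROC curve (AUC) with error $O(1/(\varepsilon n))$ at any precision. Moreover, if no client ever drops out, one secure sum can simulate any trusted curator [2]. A lower bound must therefore use dropout tolerance, and it must cover encodings that look nothing like histograms.

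In this paper we show that hierarchical histograms, suitably decoded, are optimal. Let scores take $N=2^L$ values, and put

$$
\Lambda=\frac{L}{\varepsilon}\sqrt{\min\{L,\ \ln(1/\delta)\}}.
$$

Under pure differential privacy, $\Lambda=L^{3/2}/\varepsilon$. Suppose that $t$ of the $n$ clients may drop out, where $t/n\le 1/2$ is a positive constant. The optimal worst-case expected errors are as follows.

| Task | Optimal error | Range |
|---|---|---|
| Count above a threshold chosen afterwards | $\Theta(\Lambda)$ | $t\ge L^2/\varepsilon$ |
| ROC curve, and AUC alone | $\Theta(\Lambda/n^++\Lambda/n^-)$ | $t,n^+,n^-\ge L^2/\varepsilon$ |
| PR curve, $n^+=n^-$ | $\Theta(\Lambda\log(\varepsilon n)/n)$ | $t\ge L^3/\varepsilon$, $\log_2 n\le\sqrt N$ |

The key idea is that a server holding a partial sum can simulate the missing clients and average the decoder's output over them. We show that this average is close to the true answer plus data-independent noise. The quality of the approximation does not depend on the size of the domain. The simulated inputs may also differ from query to query, while the private partial sum stays the same.

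**Contributions.**

1. We prove a structure theorem that extracts additive noise from any dropout-tolerant protocol (Theorem 5.4).
2. We prove the lower bounds in the table, for both pure and approximate privacy (Theorems 5.5–5.7).
3. We give a decoder that attains these bounds for every score distribution, including those with ties and spikes (Theorem 5.2).
4. We show that Gaussian factorization mechanisms are optimal in this model for every workload of linear queries under concentrated privacy (Theorem 6.1).

**Outline.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the protocol, and Section 5 proves the matching bounds. Section 6 treats general workloads. Section 7 gives extensions and limitations, and Section 8 concludes.

## 2 Related Work

Bell et al. [3] and Cormode and Markov [4] estimate the AUC from distributed histograms. Barczewski et al. [5] and Xu and Cormode [1] release whole curves. These works design and analyze particular protocols.

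Our model contains the robust multi-message shuffle model of Balcer et al. [6]. They introduced the use of dummy clients in reductions, which we adopt. Cheu and Ullman [7] combined it with a hybrid argument to prove lower bounds for selection and parities. Edmonds, Nikolov and Ullman [8] characterized linear queries in the non-interactive local model by the approximate factorization norm. Section 6 combines these ideas. For thresholds the factorization norm is $\Theta(L)$, so this route cannot reach $L^{3/2}$.

In the central model, Bairaktari, Dahl and Larsen [9] and Harrison and Leeman [10] recently proved that the tree mechanism is optimal for prefix sums. The root mean squared error bound of [10] has the same form as $\Lambda$. It needs datasets with about as many records as the domain has points. For small datasets it is false, since pure privacy allows error $O((L+\operatorname{polylog} n)/\varepsilon)$ [11]. Earlier reductions to data-independent noise [9, 12] likewise need large datasets. Our proof of Theorem 5.5 uses the four-ary tree score of Harrison and Leeman. The new ingredient is Theorem 5.4, which lets us apply that score with $L^2/\varepsilon$ clients in place of exponentially many in $L$.

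Both restrictions in our model are needed. Bitansky et al. [2] compute every function with statistical security in one round without dropouts. Beimel et al. [13] do so in two rounds with an honest majority.

## 3 Preliminaries

This section defines the curves and the class of protocols. Throughout, $L\ge8$, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon^2/100$ and $1\le t\le n/2$. We set $\ln(1/0)=\infty$ and write $\operatorname{clip}_A$ for truncation to $[-A,A]$. Constants in the theorems are absolute.

### 3.1 The ROC and PR Curves

Each of $n$ clients holds one example, with a score in $\{0,\dots,N-1\}$ and a binary label. There are $n^+\ge1$ positives and $n^-\ge1$ negatives.

For $r\in[0,n]$, let $C^+(r)$ be the number of positives among the $r$ highest scores, interpolated linearly across each group of equal scores. Put $C^-(r)=r-C^+(r)$. Both functions are nondecreasing and 1-Lipschitz. For $z\in(0,1]$, let $r^\pm(z)$ be the length of the interval $\{r: C^\pm(r)/n^\pm<z\}$.

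The **ROC curve** at false positive rate $f$ and the **PR curve** at recall $z$ are

$$
T(f)=\frac{r^-(f)-fn^-}{n^+},\qquad P(z)=\frac{zn^+}{r^+(z)}.
$$

The **AUC** is $\int_0^1T$. It equals the fraction of positive–negative pairs that are ordered correctly, with ties counted as one half. Following [1], the **Area Errors** of estimates $\hat T$ and $\hat P$ are

$$
\mathrm{AE}_{\rm ROC}=\int_0^1|T-\hat T|,\qquad \mathrm{AE}_{\rm PR}=\int_0^1|P-\hat P|.
$$

### 3.2 Differential Privacy and Secure Aggregation

A mechanism $M$ satisfies $(\varepsilon,\delta)$-**differential privacy (DP)** if $\Pr[M(D)\in O]\le e^\varepsilon\Pr[M(D')\in O]+\delta$ for all events $O$, whenever $D'$ is obtained from $D$ by replacing one record. If $m$ records are replaced, iteration gives

$$
\Pr[M(D)\in O]\le e^{m\varepsilon}\bigl(\Pr[M(D')\in O]+\delta/\varepsilon\bigr).\tag{1}
$$

We use two facts about **zero-concentrated DP (zCDP)** [14]. Gaussian noise with standard deviation $1/\mu$ times the $\ell_2$-sensitivity gives $\mu^2/2$-zCDP. Under $\mu^2/2$-zCDP, the output laws on neighboring datasets have $\chi^2$-divergence at most $e^{\mu^2}-1$.

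**Definition 3.1 (Tolerant protocol).** A one-round protocol on a finite domain $X$ has public randomness $\omega$. Client $i$ sends a random message $R_i(x_i)$ in an abelian group, and the messages are independent given $\omega$. The server decodes from $\omega$ and $\sum_iR_i(x_i)$. The protocol is *$t$-tolerant* if, for every set $H$ of at least $n-t$ clients, the map

$$
(x_i)_{i\in H}\longmapsto\Bigl(\omega,\ \sum_{i\in H}R_i(x_i)\Bigr)
$$

is private. Privacy means $(\varepsilon,\delta)$-DP unless stated otherwise.

The group, the encoders and the decoder are unrestricted. Accuracy is required only when all clients take part. Multi-message shuffling is the case in which $R_i(x_i)$ is the histogram of the messages of client $i$.

## 4 Federated ROC and PR Curves

In this section we describe a protocol that attains the optimal error. The clients send hierarchical histograms, as in [1]. The server searches by rank, and it uses one noisy copy to choose a direction and another to accumulate counts. This keeps its choices from biasing its sums.

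### 4.1 Rank Estimation via Histograms

View the scores as the leaves of a binary tree of height $L$.

**Algorithm 1.**

*Client part.*

1. For each level $\ell=1,\dots,L$, form two copies $H_\ell,H'_\ell$ of the indicator vector of the node containing the score. Form a third copy $H^+_\ell$ multiplied by the label.
2. Form further copies $H_*,H_*^+$ of $H_L,H_L^+$, and append the label.
3. Add a noise share to every entry and submit the result for aggregation.

*Server part.* The same symbols now denote the noisy sums. For each rank $r=1,\dots,n$:

1. Start at the root with $\hat\alpha=\hat\beta=0$.
2. For $\ell=1,\dots,L$, let $w$ be the higher-scoring child of the current node. If $\hat\alpha+H'_\ell(w)\ge r$, move to $w$. Otherwise add $H_\ell(w)$ to $\hat\alpha$, add $H^+_\ell(w)$ to $\hat\beta$, and move to the other child.
3. At the final leaf $v$, choose $\hat\rho\in[0,1]$ to minimize $|H^+_*(v)-\hat\rho H_*(v)|$.
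4. Output $\tilde C^+(r)=\hat\beta+\hat\rho\,(r-\hat\alpha)$.

**Privacy Guarantee.** A message has $3L+3$ parts, each with $\ell_1$- and $\ell_2$-sensitivity at most 2. We use Laplace noise if $\ln(1/\delta)\ge L$, and Gaussian noise otherwise. Both are infinitely divisible, and each client adds a $1/(n-t)$ share. Any $n-t$ clients then supply the full noise, so the protocol is $t$-tolerant. Since $n/(n-t)\le2$, each aggregated entry has noise variance $\sigma^2=\Theta(\Lambda^2/L)$.

**Communication Cost.** As written, a client sends $O(N)$ numbers. Each histogram can instead be replaced by an independent CountSketch [15] of width $\lceil n^2/\sigma^2\rceil$. The sensitivity bounds are unchanged, and a lookup is unbiased with variance at most $2\sigma^2$. The analysis needs nothing more, so $O(L+\varepsilon^2n^2)$ numbers suffice.

### 4.2 Curve Approximation via Ranks

For real $r\in(0,n]$, put $\tilde C^+(r)=\tilde C^+(\lceil r\rceil)$ and $\tilde C^-(r)=r-\tilde C^+(r)$. Let $\hat n^+$ be the noisy label sum truncated to $[1,n-1]$, and put $\hat n^-=n-\hat n^+$. Define $I^\pm_z=\{r:\tilde C^\pm(r)/\hat n^\pm<z\}$, and write $|I|$ for the measure of a set $I$. The server outputs

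$$
\hat T(f)=\frac{|I^-_f|-f\hat n^-}{\hat n^+},\qquad
\hat P(z)=\varepsilon z\hat n^+\exp\Bigl(-\int_{I^+_z}\frac{dr}{r+1/\varepsilon}\Bigr),
$$

both truncated to $[0,1]$. If a monotone ROC curve is wanted, the increasing rearrangement of $\hat T$ has no larger Area Error.

## 5 Analysis of Area Error

We first bound the error of Algorithm 1. We then prove the structure theorem, apply it to threshold counts, and transfer the resulting lower bound to the curves.

### 5.1 Bounding the Area Error from Above

**Lemma 5.1.** For every dataset and every $r$, $\mathbb E(\tilde C^+(r)-C^+(r))^2=O(\Lambda^2)$.

*Proof.* Rounding $r$ costs at most $1\le\Lambda$, so let $r$ be an integer. At the current node, let $c$ be the number of examples inside it. Let $\alpha$ and $\beta$ be the numbers of examples and of positives above it.

The walk reads each histogram at most once. Whether and where it does so is decided by histograms read earlier. Hence $\hat\alpha-\alpha$ and $\hat\beta-\beta$ are martingales with $L$ increments of variance $O(\sigma^2)$. Let $\Delta$ be the largest value of $|\hat\alpha-\alpha|$ plus the largest absolute error of a lookup in some $H'_\ell$. Bound the first maximum by Doob's inequality, and the square of the second by a sum of squares. This gives $\mathbb E\Delta^2=O(L\sigma^2)=O(\Lambda^2)$.

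Throughout the walk,

$$
\alpha-\Delta\le r\le\alpha+c+\Delta.\tag{2}
$$

This holds at the root. A move to the higher child keeps $\alpha$, and the test gives the right inequality. A move to the lower child keeps $\alpha+c$, and the test gives the left inequality.

At the leaf, let $\rho$ be the fraction of positives, taken as $0$ if $c=0$. Let $e_*$ be the sum of the absolute errors of the two final lookups. The choice of $\hat\rho$ gives $c|\hat\rho-\rho|\le2e_*$. By (2), some $r'\in[\alpha,\alpha+c]$ is within $\Delta$ of $r$, and $C^+(r')=\beta+\rho(r'-\alpha)$. Therefore

$$
|\tilde C^+(r)-C^+(r)|\le|\hat\beta-\beta|+3\Delta+2e_*.\qquad\square
$$

**Theorem 5.2 (AE-Upper).** On every dataset, the protocol of Section 4 satisfies

$$
\mathbb E\,\mathrm{AE}_{\rm ROC}=O\Bigl(\frac{\Lambda}{n^+}+\frac{\Lambda}{n^-}\Bigr),\qquad
\mathbb E\,\mathrm{AE}_{\rm PR}=O\Bigl(\frac{\Lambda\log(2+\varepsilon n)}{n^+}\Bigr).
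$$

*Proof.* Let $e=|\hat n^+-n^+|$, so that $\mathbb Ee\le\sigma$. Area Errors are at most 1. By Markov's inequality we may therefore assume $e\le n^+/2$, and for the ROC curve also $e\le n^-/2$. Whenever $e\le n^\pm/2$,

$$
\Delta^\pm(r):=\Bigl|\frac{\tilde C^\pm(r)}{\hat n^\pm}-\frac{C^\pm(r)}{n^\pm}\Bigr|\le\frac{2\bigl(|\tilde C^+(r)-C^+(r)|+e\bigr)}{n^\pm}.
$$

The right side has expectation $O(\Lambda/n^\pm)$. A rank $r$ lies in exactly one of $I_z^\pm$ and its noiseless counterpart only for $z$ in a set of measure at most $\Delta^\pm(r)$.

For the ROC curve, $|\hat T(f)-T(f)|\le\frac{2}{n^+}\bigl(\bigl||I_f^-|-r^-(f)\bigr|+2e\bigr)$. By Fubini's theorem,

$$
\mathrm{AE}_{\rm ROC}\le\frac2{n^+}\Bigl(\int_0^n\Delta^-(r)\,dr+2e\Bigr).
$$

The expectation is $O(n\Lambda/(n^+n^-))$, as claimed.

For the PR curve, exact counts would give $P_0(z)=zn^+/(r^+(z)+1/\varepsilon)$. Since $r^+(z)\ge zn^+$, we have $0\le P-P_0\le1/(1+\varepsilon zn^+)$. This bound integrates to $\ln(1+\varepsilon n^+)/(\varepsilon n^+)$. The map $y\mapsto\min\{1,\exp y\}$ is 1-Lipschitz, so

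$$
\int_0^1|\hat P-P_0|\le\frac{2e}{n^+}+\int_0^n\frac{\Delta^+(r)}{r+1/\varepsilon}\,dr.
$$

Taking expectations completes the proof. $\square$

A threshold count is a sum of at most one node per level, so the same histograms answer it with error $O(\Lambda)$.

### 5.2 Tolerant Protocols and Additive Noise

All our lower bounds use tolerance through the following notion.

**Definition 5.3 (Padded protocol).** A padded protocol for $s$ clients consists of public randomness $\omega$, messages $R_1(x_1),\dots,R_s(x_s)$, and a random group element $Z$ called the *pad*. The pad does not depend on the inputs. The pad and the messages are independent given $\omega$. For every $I\subseteq[s]$, the pair $(\omega,Z+\sum_{i\in I}R_i(x_i))$ must be private. An *estimator* is a possibly randomized function of this pair for $I=[s]$.

A $t$-tolerant protocol gives a padded protocol. Fix the inputs of at least $n-t$ clients, let $Z$ be the sum of their messages, and keep any subset of the other clients.

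Take a padded protocol for $km$ clients and split them into $k$ groups of size $m$. For $B\in X^m$, let $R^{(j)}(B)$ be the sum of the messages of group $j$ on input $B$. With $J$ uniform in $[k]$, define the *view*

$$
V(B)=\bigl(\omega,\ J,\ Z+R^{(J)}(B)\bigr).
$$

The view is a private function of $B$. For a query $q:X\to[0,1]$, write $q(B)$ for the sum of $q$ over the records of $B$.

**Theorem 5.4 (Additive-Noise).** Let $\pi$ be any distribution on $X^m$, and let the groups hold independent inputs $D=(B_1,\dots,B_k)$ drawn from $\pi$. Let $g$ be an estimator of $q(D)$. In each case below there are functions $\Phi$ and $\xi$ such that, for $B\sim\pi$,

$$
\Phi(V(B))=q(B)+\xi(\omega,Z)+\zeta,
$$

with the following bounds on the noise $\xi$ and the remainder $\zeta$.

1. If $\mathbb E(g-q(D))^2\le a^2$, then $\mathbb E\xi^2+k\,\mathbb E\zeta^2\le a^2$.
2. If $\mathbb E|g-q(D)|\le a$ and $A\ge2m$, then $|\xi|\le A$ and $\mathbb E|\zeta|\le A/\sqrt k+2ma/A$.

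*Proof.* The idea is that $k$ independent groups cannot all have a large effect on an error of bounded variance. We use the first-order terms of the Hoeffding decomposition [16].

Take $A=\infty$ in case 1. Let $M_j=R^{(j)}(B_j)$, $e=g-q(D)$ and $Y=\operatorname{clip}_A(e)$. Define

$$
\xi=\mathbb E[Y\mid\omega,Z],\qquad Y_j=\mathbb E[Y\mid\omega,Z,B_j,M_j]-\xi.
$$

Given $(\omega,Z)$, the pairs $(B_j,M_j)$ are independent and each $Y_j$ has mean zero. So $\xi,Y_1,\dots,Y_k$ are projections of $Y$ onto mutually orthogonal subspaces, and

$$
\mathbb E\xi^2+\sum_{j=1}^k\mathbb EY_j^2\le\mathbb EY^2.\tag{3}
$$

Define $\Phi$ by simulating the other groups:

$$
\Phi(\omega,j,s)=\mathbb E\Bigl[\operatorname{clip}_A\Bigl(g\bigl(\omega,\ s+\sum_{i\ne j}M_i\bigr)-\sum_{i\ne j}q(B_i)\Bigr)\Bigm|\omega\Bigr].
$$

The estimator depends on $Z$ and $M_j$ only through their sum. Hence

$$
\Phi(\omega,j,Z+M_j)=q(B_j)+\xi+Y_j+\mathbb E[\kappa_j\mid\omega,Z,B_j,M_j],
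$$

where $\kappa_j=\operatorname{clip}_A(e+q(B_j))-\operatorname{clip}_A(e)-q(B_j)$.

In case 1, $\kappa_j=0$, so $\zeta=Y_J$ and (3) gives the claim. In case 2, (3) gives $\mathbb E|Y_J|\le A/\sqrt k$. Also $|\kappa_j|\le m$, and $\kappa_j=0$ unless $|e|>A-m\ge A/2$. That event has probability at most $2a/A$. $\square$

**Remark.** The view $V$ does not depend on $q$, $\pi$ or $g$. We may therefore apply the theorem to exponentially many queries, each with its own distribution $\pi$, and evaluate all the resulting functions on one private view.

### 5.3 A Lower Bound for Threshold Counts

Let $X=\{0,1,2,3\}^h$ in lexicographic order, and let $q_\theta(x)=\mathbf 1[x>\theta]$ for $\theta\in X$. Put $U=\min\{h,\ln(1/\delta)\}$.

**Theorem 5.5 (Count-Lower).** For every $h\ge1$ there are an integer $t_0\le2h^2/\varepsilon$ and a distribution of pairs $(\theta,D)\in X\times X^{t_0}$ with the following property. For every $(\varepsilon,\delta)$-DP padded protocol for $t_0$ clients and every family of estimators $g_\theta$,

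$$
\mathbb E|g_\theta-q_\theta(D)|=\Omega\bigl(h\sqrt U/\varepsilon\bigr).
$$

*Proof.* We give one group $m$ copies of a secret point $x$. If the estimators are accurate, Theorem 5.4 turns the view into a noisy step function with its step at $x$. The score of [10] then recognizes $x$ more reliably than privacy allows.

For $h<1024$ the claim is $\Omega(1/\varepsilon)$. Fix the smallest $\theta$, and place all of $t_0=\lceil1/\varepsilon\rceil$ clients at $\theta$ or all at its successor, with equal probability. By (1), no estimator has error below $t_0/2$ with probability $0.95$ in both cases. From now on let $h\ge1024$.

**(1) Parameters and inputs.** Set

$$
m=\Bigl\lceil\frac U{64\varepsilon}\Bigr\rceil,\quad
b=\sqrt{\frac h{32(m\varepsilon+1)}},\quad
A=\frac{mb\sqrt h}{16},\quad
k=\lceil16b^2h\rceil,\quad t_0=km.
$$

We have $m\varepsilon+1\le U/64+2\le\min\{U,h/32\}$. It follows that

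$$
1\le b\le\sqrt{h/32},\qquad A\ge2m,\qquad A=\Omega(h\sqrt U/\varepsilon),\qquad t_0\le h^2/\varepsilon.
$$

Given $\theta$, draw a point $x\sim\pi_\theta$ as follows. Choose $\ell$ uniformly in $[h]$ and copy the first $\ell-1$ digits of $\theta$. Choose digit $\ell$ uniformly from the two digits whose parity differs from that of $\theta_\ell$. Choose the remaining digits uniformly. If $\theta$ is uniform, the joint law of $(\theta,x)$ is symmetric. Thus $x$ is uniform, and $\theta\sim\pi_x$ given $x$.

In the hard distribution, $\theta$ is uniform. Each of the $k$ groups independently draws a point from $\pi_\theta$ and holds $m$ copies of it. Suppose for a contradiction that the expected error is $a\le A/128$.

**(2) Extracting a step function.** Apply Theorem 5.4(2) to each $\theta$, obtaining $\Phi_\theta$ and $\xi_\theta$. Write $V(x)$ for the view on $m$ copies of $x$. For a view $V$, define the vector $y(V)=(\Phi_\theta(V)/m)_{\theta\in X}$. For uniform $x$,

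$$
y(V(x))=w_x+\nu+\eta,\qquad w_x(\theta)=\mathbf 1[x>\theta].
$$

Here $\nu=(\xi_\theta/m)_\theta$ is independent of $x$, and its entries are at most $A/m$ in absolute value. Average the remainder bound over $\theta$ and use the symmetry above. This gives

$$
\mathbb E_x\,\mathbb E_{\theta\sim\pi_x}\,\mathbb E|\eta_\theta|\le\frac A{m\sqrt k}+\frac{2a}A\le\frac1{32}.\tag{4}
$$

**(3) The score.** For $y\in\mathbb R^X$ and a prefix $v$, let $\bar y_v$ be the mean of $y$ over the points with prefix $v$. With $v=x_1\cdots x_{\ell-1}$, define

$$
d_\ell(x,y)=\begin{cases}\bar y_{v0}-\bar y_{v2}&x_\ell\text{ odd},\\ \bar y_{v1}-\bar y_{v3}&x_\ell\text{ even},\end{cases}
\qquad
s_\ell=\begin{cases}+1&x_\ell\in\{1,2\},\\-1&x_\ell\in\{0,3\}.\end{cases}
$$

Checking the four digits shows that $d_\ell(x,w_x)=(1+s_\ell)/2$. The score is

$$
S(x,y)=\sum_{\ell=1}^hs_\ell\operatorname{clip}_b\bigl(d_\ell(x,y)-\tfrac12\bigr).
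$$

Fix $y$ and let $x$ be uniform. Given $v$ and the parity of $x_\ell$, the number $d_\ell(x,y)$ is determined and $s_\ell$ is a fair sign. So the summands are martingale differences bounded by $b$.

**(4) Privacy keeps the score low.** For every fixed $y$, Azuma's inequality gives

$$
\Pr_x[S(x,y)\ge h/4]\le e^{-h/(32b^2)}=e^{-m\varepsilon-1}.
$$

This applies to $y(V(x_0))$ for a fixed point $x_0$, because that vector is independent of $x$. Apply (1) for each $x$ and average:

$$
\Pr\bigl[S(x,y(V(x)))\ge h/4\bigr]\le e^{-1}+e^{m\varepsilon}\delta/\varepsilon<0.4.\tag{5}
$$

For $\delta>0$, the last step uses $e^{m\varepsilon}\le e\,\delta^{-1/64}$, $\varepsilon\ge10\sqrt\delta$ and $\delta\le1/100$. These bound the second term by $0.03$.

**(5) Accuracy makes the score high.** Clipping is nondecreasing and 1-Lipschitz. So summand $\ell$ of $S(x,w_x+\nu+\eta)$ is at least

$$
\tfrac12+s_\ell\operatorname{clip}_b\bigl(d_\ell(x,\nu)\bigr)-\tfrac12\mathbf 1\bigl[|d_\ell(x,\nu)|>b-\tfrac12\bigr]-|d_\ell(x,\eta)|.
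$$

Thus $S\ge h/2-E_1-E_2-E_3$, where

$$
E_1=\Bigl|\sum_\ell s_\ell\operatorname{clip}_b(d_\ell(x,\nu))\Bigr|,\quad
E_2=\tfrac12\sum_\ell\mathbf 1\bigl[|d_\ell(x,\nu)|>b/2\bigr],\quad
E_3=\sum_\ell|d_\ell(x,\eta)|.
$$

Fix $\nu$. Given the prefix $v$, the mean of $d_\ell(x,\nu)^2$ is at most $\sum_{c=0}^3(\bar\nu_{vc}-\bar\nu_v)^2$. This is four times the conditional variance of step $\ell$ of the martingale $\bar\nu_{x_1\cdots x_\ell}$. The variances of the steps sum to at most $(A/m)^2$, so

$$
\sum_\ell\mathbb E\,d_\ell(x,\nu)^2\le4(A/m)^2=b^2h/64.
$$

The summands in $E_1$ are martingale differences, so $\mathbb EE_1\le b\sqrt h/8\le h/32$. Chebyshev's inequality gives $\mathbb EE_2\le h/32$. Finally, $d_\ell(x,\eta)$ involves exactly the two subtrees from which $\pi_x$ draws at level $\ell$. So (4) gives $\mathbb EE_3\le2h/32$.

Together, $\mathbb E(E_1+E_2+E_3)\le h/8$. By Markov's inequality, $S\ge h/4$ with probability at least $1/2$. This contradicts (5), so $a>A/128$. $\square$

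### 5.4 Bounding the Area Error from Below

Take $h=\lfloor L/4\rfloor-1$. Theorem 5.5 then gives error $\Omega(\Lambda)$ with $t_0\le L^2/(8\varepsilon)$ clients, which we call *active*. Reading elements of $X$ as integers, give a point $x$ the score $2x+1$ and a threshold $\theta$ the score $2\theta+2$. These scores lie in $[1,\sqrt N/2]$, and $x$ outscores $\theta$ exactly when $x>\theta$. This proves the lower bound in the first row of the table.

For the curves, the server also simulates *probe* clients of the opposite label, placed at the score of $\theta$.

**Theorem 5.6 (ROC-AE-Lower).** Suppose $t,n^+,n^-\ge L^2/\varepsilon$. For every $t$-tolerant protocol there is a dataset with these class sizes on which the expected AUC error is

$$
\Omega\Bigl(\frac tn\Bigl(\frac\Lambda{n^+}+\frac\Lambda{n^-}\Bigr)\Bigr).
$$

The same bound holds for $\mathbb E\,\mathrm{AE}_{\rm ROC}$.

*Proof.* Draw $(\theta,D)$ from Theorem 5.5. The active clients hold $D$ with the minority label. Place $p=\lfloor t/2\rfloor$ probes with the majority label at $\theta$. All other clients have score 0, with fixed labels that complete the class sizes. They number at least $n-t$, and their messages form the pad.

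Only the order of active–probe pairs depends on $(\theta,D)$. Hence $n^+n^-\cdot\mathrm{AUC}$ equals a known constant plus or minus $p\,q_\theta(D)$.

Given $\theta$ and the padded sum, the server samples the probes' messages, adds them and runs the decoder. This estimates $q_\theta(D)$ with $n^+n^-/p$ times the AUC error. By Theorem 5.5, the expected AUC error is $\Omega(p\Lambda/(n^+n^-))$, which is the stated bound. For the curve, $\int\hat T$ estimates the AUC to within $\mathrm{AE}_{\rm ROC}$. $\square$

The PR bound has an extra logarithm, because every scale of recall can hold its own hard instance.

**Theorem 5.7 (PR-AE-Lower).** Suppose $n$ is even, $t\ge L^3/\varepsilon$ and $\log_2n\le\sqrt N$. For every $t$-tolerant protocol there is a dataset with $n^+=n^-$ on which

$$
\mathbb E\,\mathrm{AE}_{\rm PR}=\Omega\bigl(\Lambda\log(\varepsilon t)/n\bigr).
$$

*Proof.* Let $K=\lfloor\log_2(t/t_0)\rfloor-2$. Then $\frac13\log_2(\varepsilon t)\le K\le\sqrt N$. Choose $K$ disjoint bands of nonzero scores, numbered from the top, each a translate of the range used above.

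Draw independent hard instances $(\theta_j,D_j)$ for $j=1,\dots,K$. Band $j$ contains $t_0$ active negatives holding $D_j$, and $p_j=2^jt_0$ positive probes at $\theta_j$. This uses at most $2^{K+2}t_0\le t$ clients. The others have score 0, balance the classes and form the pad.

Put $c_j=q_{\theta_j}(D_j)\in[0,t_0]$. Consider the recall interval covered by the second half of the probes of band $j$. It has length $p_j/(2n^+)$. On it, the number $y$ of recalled positives satisfies $jt_0\le p_j/2\le y\le2p_j$, and the precision is

$$
\frac y{y+(j-1)t_0+c_j}.
$$

The derivative with respect to $c_j$ has absolute value at least $1/(4y)\ge1/(8p_j)$. So two values $c,c'\in[0,t_0]$ give curves at $L_1$ distance at least $|c-c'|/(16n^+)$ on this interval.

Let $\hat c_j\in[0,t_0]$ give the curve nearest to $\hat P$ on the interval. By the triangle inequality, the interval contributes at least $|\hat c_j-c_j|/(32n^+)$ to the Area Error.

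The server can compute $\hat c_j$ from $\theta_j$ and the padded sum of the active clients of band $j$. It does so by simulating all the probes and the other bands. Theorem 5.5 therefore gives $\mathbb E|\hat c_j-c_j|=\Omega(\Lambda)$. Summing over the $K$ disjoint intervals proves the claim. $\square$

## 6 Analysis of Linear Queries

We now turn from thresholds to an arbitrary finite workload of queries $q:X\to[0,1]$. In this section, the error of a protocol is its largest root mean squared error over all queries and datasets. Define

$$
\mathcal E(n,\mu)=\inf\Bigl\{\frac1\mu\max_q\|u_q\|\max_x\|v_x\|+n\max_{q,x}\bigl|q(x)-b_q-\langle u_q,v_x\rangle\bigr|\Bigr\}.
$$

The infimum ranges over Euclidean vectors $u_q,v_x$ and real numbers $b_q$. It balances the approximate factorization norm of [8] against the bias of the approximation.

**Theorem 6.1 (Linear-Queries).** Let $0<\mu\le1$. For every workload, the optimal error $a^*$ of a $t$-tolerant $\mu^2/2$-zCDP protocol satisfies

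$$
\tfrac13\,\mathcal E(t,\mu)\le a^*\le3\,\mathcal E(n,\mu).
$$

The two sides differ by a factor of at most $9n/t$. Under $(\varepsilon,\delta)$-DP,

$$
\tfrac13\bigl(\mathcal E(t,\varepsilon)-2\delta t^2\bigr)\le a^*\le O\bigl(\sqrt{\ln(1/\delta)}\bigr)\,\mathcal E(n,\varepsilon).
$$

The lower bounds hold for all padded protocols for $t$ clients.

*Proof.* For the upper bounds, client $i$ sends $v_{x_i}$ plus a $1/(n-t)$ share of Gaussian noise. From the sum $s$, the server outputs $nb_q+\langle u_q,s\rangle$. The sensitivity is at most $2\max_x\|v_x\|$, and the shares at most double the variance. The factor $9n/t$ follows from $\mathcal E(n,\mu)\le(n/t)\,\mathcal E(t,\mu)$.

For the lower bounds, take a padded protocol for $t$ clients with error $a$, and truncate its estimators to $[0,t]$. Use groups of size $m=1$, and let $\mathsf P_x$ be the law of the view $V(x)$. Fix $x_0\in X$ and put $\mathsf P=\mathsf P_{x_0}$.

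**(1) A nearly unbiased function of the view.** Fix a query $q$ with estimator $g$. Let $\mathcal C\subseteq\mathbb R^X$ be the convex set of functions $x\mapsto b+\mathbb E_{\mathsf P_x}\Phi$, where $b\in\mathbb R$, $|\Phi|\le t$ and $\mathbb E_{\mathsf P}\Phi^2\le a^2$. We claim that $q$ is at $\ell_\infty$ distance at most $a/t$ from $\mathcal C$.

Otherwise, separation gives a signed measure $\lambda$ of $\ell_1$ norm 1 with $\lambda(q-f)>a/t$ for all $f\in\mathcal C$. Since $b$ is free, $\lambda$ has total mass zero. So $2\lambda=\pi_1-\pi_0$ for two probability distributions $\pi_0,\pi_1$.

For $\tau\in[0,1]$, draw the inputs independently from $(1-\tau)\pi_0+\tau\pi_1$. Put $F(\tau)=\mathbb E[g-q(D)]$, so that $|F|\le a$. Define

$$
\Phi_\tau(\omega,j,s)=\mathbb E\Bigl[g\Bigl(\omega,\ s+\sum_{i\ne j}R_i(x_i)\Bigr)-\sum_{i\ne j}q(x_i)\Bigm|\omega\Bigr]-q(x_0).
$$

Then $|\Phi_\tau|\le t$. Jensen's inequality and accuracy on datasets with $x_j=x_0$ give $\mathbb E_{\mathsf P}\Phi_\tau^2\le a^2$. Thus $f_\tau(x)=q(x_0)+\mathbb E_{\mathsf P_x}\Phi_\tau$ lies in $\mathcal C$, and so does $f=\int_0^1f_\tau\,d\tau$.

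Differentiating the product distribution one client at a time gives $F'(\tau)=2t\,\lambda(f_\tau-q)$. Hence

$$
|\lambda(f-q)|=\frac{|F(1)-F(0)|}{2t}\le\frac at,
$$

a contradiction. So for every $\eta>a/t$ and every $q$ there are $\Phi_q$ and $b_q$ as above with $|q(x)-b_q-\mathbb E_{\mathsf P_x}\Phi_q|\le\eta$ for all $x$.

**(2) The factorization.** Work in $L_2(\mathsf P)$ with $u_q=\Phi_q$, so that $\|u_q\|\le a$.

Under zCDP, take $v_x=d\mathsf P_x/d\mathsf P-1$. Then $\|v_x\|^2\le e^{\mu^2}-1\le2\mu^2$, and $\mathbb E_{\mathsf P_x}\Phi_q=\mathbb E_{\mathsf P}\Phi_q+\langle u_q,v_x\rangle$. Absorb $\mathbb E_{\mathsf P}\Phi_q$ into $b_q$ and let $\eta\downarrow a/t$. This gives $\mathcal E(t,\mu)\le\sqrt2a+a$.

Under $(\varepsilon,\delta)$-DP, let $1+v_x$ be the density of the absolutely continuous part of $\mathsf P_x$, truncated to $[e^{-\varepsilon},e^\varepsilon]$. Then $\|v_x\|\le2\varepsilon$. By privacy, the positive and negative parts of $\mathsf P_x-(1+v_x)\mathsf P$ each have mass at most $\delta$. Since $|\Phi_q|\le t$, the identity above holds up to $2\delta t$. This gives $\mathcal E(t,\varepsilon)\le2a+a+2\delta t^2$. $\square$

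## 7 Discussion

**Assumptions on the Scores.** Theorem 5.2 replaces the Lipschitz condition of [1] by finite precision. Some assumption is necessary in one round. To see this, take a factorization of the threshold workload on $\{0,\dots,N-1\}$ with entrywise error at most $1/8$. Subtract the column $x=0$, and take the inner product with the matrix whose off-diagonal entries are $1/(x-\theta)$. The result is at least $N(\ln N-1)/2$. By Hilbert's inequality, that matrix has operator norm at most $\pi$. Hence

$$
\mathcal E(t,\varepsilon)\ge\min\Bigl\{\frac t8,\ \frac{\ln N-1}{4\pi\varepsilon}\Bigr\}.
$$

Now use Theorem 6.1 in the reduction of Theorem 5.6, with balanced classes and $\lfloor t/2\rfloor$ active clients. For a constant dropout rate, $t\ge2$ and $\delta\le1/(32n)$, the worst-case AUC error on unrestricted real scores stays above a constant, however large $n$ is.

**Extension to the Median.** Let $n$ be odd and $t\ge L^2/\varepsilon$. The rank error of an output $z$ is the distance from $n/2$ to the interval between the number of scores above $z$ and the number at least $z$. Its optimal root mean square is $\Theta(\Lambda)$.

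The upper bound is (2) with $r=n/2$. For the lower bound, take a protocol with root mean squared rank error $a$. Use $t_0$ probes, with $j$ at the top score and the rest at 0. Put $(n-1)/2-t_0$ pad clients at the top score and the rest at 0. The number of scores above $\theta$ is then $n/2+d_j$, where $d_j=j+q_\theta(D)-t_0-\frac12$. Exactly $q_\theta(D)$ of the values $j\in[t_0]$ have $d_j>0$.

The server counts the values of $j$ for which the output exceeds the score of $\theta$. An output on the wrong side has rank error at least $|d_j|$. So the count has expected error at most $\sum_j\min\{1,a^2/d_j^2\}=O(a)$, and Theorem 5.5 gives $a=\Omega(\Lambda)$. Under pure privacy the median thus costs $\Theta(L^{3/2}/\varepsilon)$ in one round, against $O(L/\varepsilon)$ with a trusted curator using the exponential mechanism.

**Limitations.** The curve bounds match for constant dropout rates and in the ranges stated in the table. In particular, we do not determine the pure-DP error when $t<L^2/\varepsilon$. The constants in Theorem 5.5 are small and have not been optimized, so it identifies a growth rate and gives little numerical guidance for short scores. The lower bounds concern statistical privacy, one example per client, and clients with no shared secrets outside the aggregation itself. For general workloads, Theorem 6.1 leaves a factor of $\sqrt{\ln(1/\delta)}$ and does not characterize pure privacy.

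## 8 Conclusion

We determined the optimal Area Error of ROC and PR curves over all dropout-tolerant one-round protocols, and the optimal error of every linear workload under concentrated privacy. In each case, a linear encoding with additive noise is optimal up to a constant factor. The common reason is that a server can simulate the clients a protocol is prepared to lose, and averaging over them makes the protocol almost linear. The main questions left open are the pure-DP error of general workloads and the least communication needed to attain these rates.
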